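\documentclass[a4paper,12pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Double well polyconvexity from the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Henrion and Kru\v{z}\'ik: the double well function $f(X):=|X-X_1|^2|X-X_2|^2$ is polyconvex exactly when the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $X_1-X_2$ satisfy $\sum_i\sigma_i^2\ge2\sigma_1^2$. Sufficiency comes from one exchange of indices and one application of the Cauchy--Schwarz inequality. No diagonalization or orthogonal change of variables is needed, and the matrices may be rectangular. The same computation gives the polyconvex envelope of $f$ for arbitrary wells, and it shortens the proof that the Dirichlet problem has a unique minimizer when $f$ is polyconvex.
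\end{abstract}

\section{Introduction}

Equilibria of an elastic body occupying a bounded Lipschitz domain $\Omega\subset\R^n$ are sought among the minimizers of an energy
\[
I(y):=\int_\Omega f(\nabla y(x))\,dx
\]
over maps $y:\Omega\to\R^m$ with prescribed boundary values. If the material has several phases, then the density $f:\R^{m\times n}\to\R$ has several wells, and convexity is not available to prove that a minimizer exists.

The standard substitute is due to Ball \cite{Ball1977}. The function $f$ is called polyconvex if $f(X)=h(T(X))$ with $h$ convex, where $T(X)$ lists the minors of $X$ of all orders, the entries included. Along a line whose direction has rank one, every minor is affine, because a determinant is multilinear in its columns and vanishes when two of them are parallel. A polyconvex function is therefore convex along these lines, i.e., it is rank-one convex. We refer to \cite{Dacorogna2008} for the general theory.

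This paper concerns the double well function
\begin{equation}\label{function}
f(X):=|X-X_1|^2\,|X-X_2|^2 .
\end{equation}
For square matrices, Henrion and Kru\v{z}\'ik \cite[Thm.~1]{HK} characterized its polyconvexity by a condition on the singular values of $X_1-X_2$. They diagonalize this matrix, using the invariance of polyconvexity under orthogonal transformations and translations. They then expand $f$ in coordinates, treat the diagonal entries separately, and complete the off-diagonal entries in pairs to positive semidefinite $2\times2$ blocks. This splits $f$ into a convex function and a null Lagrangian.

Special cases have been treated with the classical identity which expresses $(\tr M)^2-\tr M^2$ as twice the sum of the principal $2\times2$ minors of $M$. It is used for the wells $\pm I_3$ in \cite[Sec.~3]{HK}, for the wells $\pm I_n$ by Fantuzzi et al.\ \cite[Sec.~2.3.2]{FHKMW}, and for wells differing by a multiple of an orthogonal matrix in the preprint \cite{HKv1}. Our contribution is the observation that this identity settles the general case as well, if it is applied to a product $M=A^TZ$ with $A$ arbitrary and $\tr M^2$ is simply bounded by $|M|^2$. The splitting strategy, and the rank-one line used for necessity, are those of \cite{HK}.

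The material is arranged as follows. Section~\ref{sec:low} illustrates the idea in dimensions two and three, and is not used afterwards. Section~\ref{sec:poly} contains the complete proof of the characterization, followed by a formula for the polyconvex envelope. Section~\ref{sec:cov} deals with the Dirichlet problem.

Throughout, $\langle X,Y\rangle:=\tr X^TY=\sum_{i,j}X_{ij}Y_{ij}$, $|X|^2:=\langle X,X\rangle$ and $u\otimes v:=uv^T$. We write $I_n$ for the identity matrix and $\cof X$ for the cofactor matrix. Recall that $|A|^2$ is the sum of the squared singular values of $A$, and that the largest singular value is the operator norm
\[
\|A\|=\max_{|u|=1}|A^Tu|=\max_{|u|=|v|=1}\langle A,u\otimes v\rangle .
\]
The first formula, applied to each column of a matrix $Z$, gives $|A^TZ|\le\|A\|\,|Z|$.

\section{The 2x2 and 3x3 cases}\label{sec:low}

\begin{lemma}\label{low}
Let $X_1=-X_2=A\in\R^{n\times n}$. Then
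\[
f(X)=|X|^4+2\bigl(|A|^2|X|^2-2\langle A^TX,X^TA\rangle\bigr)+|A|^4-
\begin{cases}
8\det A\,\det X&\text{if } n=2,\\
8\,\langle\cof A,\cof X\rangle&\text{if } n=3.
\end{cases}
\]
\end{lemma}

\begin{proof}
With $M:=A^TX$ we have $f(X)=(|X|^2+|A|^2)^2-4(\tr M)^2$ and $\tr M^2=\langle A^TX,X^TA\rangle$. The difference $(\tr M)^2-\tr M^2$ equals $2\det M=2\det A\det X$ if $n=2$, and it equals $2\tr\cof M=2\langle\cof A,\cof X\rangle$ if $n=3$.
\end{proof}

The last term in Lemma~\ref{low} is linear in the minors of $X$. Hence $f$ is polyconvex as soon as the quadratic form in parentheses is non-negative. We show next that neither this reduction nor the estimate of the quadratic form depends on the dimension.

\section{Double well polyconvexity}\label{sec:poly}

Let now $X_1,X_2\in\R^{m\times n}$ be arbitrary. The case $m=n\ge2$ of the following statement is \cite[Thm.~1]{HK}.

\begin{theorem}\label{polyconvex}
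Let $\sigma_1\ge\cdots\ge\sigma_p\ge0$, $p=\min(m,n)$, be the singular values of $X_1-X_2$. The function \eqref{function} is polyconvex if and only if
\begin{equation}\label{spectral}
\sigma_1^2+\cdots+\sigma_p^2\ge2\sigma_1^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $A:=\frac12(X_1-X_2)$, $B:=\frac12(X_1+X_2)$, $Z:=X-B$ and $\delta:=|A|^2-2\|A\|^2$. Then \eqref{spectral} means $\delta\ge0$, and
\begin{equation}\label{expand}
f(X)=|Z-A|^2|Z+A|^2=(|Z|^2+|A|^2)^2-4\langle A,Z\rangle^2 .
\end{equation}

Suppose that $\delta\ge0$. Since $(A^TZ)_{jl}=\sum_iA_{ij}Z_{il}$ and $(Z^TA)_{jl}=\sum_kA_{kl}Z_{kj}$, the quadratic form
\begin{equation}\label{minors}
N(Z):=\langle A,Z\rangle^2-\langle A^TZ,Z^TA\rangle=\sum_{i,j,k,l}A_{ij}A_{kl}\,(Z_{ij}Z_{kl}-Z_{il}Z_{kj})
\end{equation}
is a linear combination of $2\times2$ minors of $Z$. By \eqref{expand},
\begin{equation}\label{split}
f(X)=|Z|^4+2q(Z)+|A|^4-4N(Z),\qquad q(Z):=|A|^2|Z|^2-2\langle A^TZ,Z^TA\rangle .
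\end{equation}
A matrix and its transpose have the same norm, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\langle A^TZ,Z^TA\rangle\le|A^TZ|^2\le\|A\|^2|Z|^2 .
\end{equation}
Thus $q(Z)\ge\delta|Z|^2\ge0$, and a non-negative quadratic form is convex. Moreover, $N(X-B)-N(X)$ is affine in $X$ because $N$ is quadratic. So \eqref{split} shows that $f(X)+4N(X)$ is convex in $X$. As $N(X)$ is linear in the minors of $X$, the function $f$ is polyconvex.

Conversely, suppose that $f$ is polyconvex, and hence rank-one convex. Choose unit vectors $u,v$ with $\langle A,u\otimes v\rangle=\|A\|$. By \eqref{expand},
\[
f(B+t\,u\otimes v)=t^4+2\delta t^2+|A|^4 ,
\]
and convexity in $t$ forces $\delta\ge0$.
\end{proof}

\begin{remark}
Since $|Z|^4$ is strictly convex, under \eqref{spectral} we have written $f$ as a strictly convex function plus the null Lagrangian $-4N$. In bases of singular vectors of $A$, formula \eqref{split} becomes the decomposition of \cite{HK}. The single inequality \eqref{cs} replaces the entrywise analysis carried out there. Because \eqref{minors} and \eqref{cs} hold in the original coordinates, the orthogonal invariance of polyconvexity, and with it the Cauchy--Binet formula, is not needed either.
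\end{remark}

\subsection{A relaxed version}

Relations \eqref{minors}--\eqref{cs} hold whatever the sign of $\delta$, so they also describe what happens when \eqref{spectral} fails. We keep the notation of the preceding proof.

\begin{corollary}\label{envelope}
For all $X_1,X_2\in\R^{m\times n}$, the largest polyconvex function below $f$ and the largest rank-one convex function below $f$ are both equal to
\[
\hat f(X):=\max(|Z|^2+\delta,0)^2+r(Z),\qquad r(Z):=4\bigl(\|A\|^2|Z|^2-\langle A,Z\rangle^2\bigr)+|A|^4-\delta^2 .
\]
\end{corollary}

\begin{proof}
By \eqref{expand} we have $f(X)=(|Z|^2+\delta)^2+r(Z)$, so $\hat f\le f$, with equality where $|Z|^2+\delta\ge0$. The first term of $\hat f$ is convex. By \eqref{minors} and \eqref{cs}, $r+4N$ is a non-negative quadratic form plus a constant. Hence $\hat f+4N$ is convex as before, and $\hat f$ is polyconvex.

It remains to show that $g(X)\le r(Z)$ whenever $g\le f$ is rank-one convex and $|Z|^2+\delta<0$. Put $E:=u\otimes v$. The function $t\mapsto r(Z+tE)$ is affine, since its coefficient of $t^2$ is $4(\|A\|^2-\langle A,E\rangle^2)=0$. There are $t_-<0<t_+$ with $|Z+t_\pm E|^2+\delta=0$. The convex function $t\mapsto g(X+tE)-r(Z+tE)$ is non-positive at $t_-$ and $t_+$, and therefore at $0$.
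\end{proof}

\begin{remark}
For $m=1$ we have $\delta=-|A|^2$, and $\hat f$ is the known convex envelope of the scalar double well, see Carstensen and Plech\'a\v{c} \cite{CP}. Matching a lower bound obtained from a quadratic form with a single lamination is a classical method, used by Kohn \cite{Kohn} for two quadratic wells. A splitting into a convex part and a null Lagrangian also appears in the work of Carstensen and Dolzmann \cite{CD} on the relaxed two-well problem for planar linear strains.
\end{remark}

\section{Existence and uniqueness of minimizers}\label{sec:cov}

Finally we recover \cite[Thm.~2]{HK}. The argument is the one given there, except that \eqref{split} makes it unnecessary to transform the domain.

\begin{theorem}
Let $\Omega\subset\R^n$ be a bounded open set with Lipschitz boundary and let $y_0\in W^{1,4}(\Omega;\R^m)$. If the function \eqref{function} satisfies \eqref{spectral}, then $I$ has exactly one minimizer in $y_0+W_0^{1,4}(\Omega;\R^m)$.
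\end{theorem}

\begin{proof}
For $a,b\in W^{1,4}(\Omega)$, the antisymmetric bilinear form
\[
\int_\Omega(\partial_ja\,\partial_lb-\partial_la\,\partial_jb)\,dx
\]
vanishes if $b\in C_c^\infty(\Omega)$, by integration by parts, and hence if $b\in W_0^{1,4}(\Omega)$, by density. It therefore depends only on the boundary values of $a$ and $b$. Taking for $a,b$ the components of $y(x)-Bx$, we see from \eqref{minors} that $\int_\Omega N(\nabla y-B)\,dx$ is the same for all admissible $y$. By \eqref{split}, on the admissible set $I$ differs by a constant from
\[
J(y):=\int_\Omega\bigl(|\nabla y-B|^4+2q(\nabla y-B)\bigr)\,dx .
\]
The functional $J$ is continuous on $W^{1,4}(\Omega;\R^m)$. Its integrand is a strictly convex function of $\nabla y$, bounded below by $|\nabla y-B|^4$. By the Poincar\'e inequality, $J$ is thus coercive and strictly convex on the admissible set, which is a closed affine subspace of a reflexive Banach space. It follows that $J$, and hence $I$, attains its minimum there at exactly one point.
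\end{proof}

\end{document}
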